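# Causal Bandits with Confounded Contexts: The Pareto Frontier Between $d$-Separation and the Linear Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduction of Liu, Attias and Roy (2024) from causal to linear bandits needs less than $d$-separation. It only requires mean rewards to be linear in the context marginals, which remains true under additive confounding. We determine how far its guarantee can be improved in conditionally benign environments without losing this robustness. Suppose there are $S$ contexts and $2^n$ actions. Up to factors logarithmic in the horizon $T$, regret $R_1$ in benign environments and regret $R_2$ in linear ones are achievable together if and only if
$$R_1\ge\sqrt{ST},\qquad R_2\ge\sqrt{nST},\qquad R_1R_2\ge\min\{n,S^{1/4}\}\,ST .$$
For $n\le S^{1/4}$, an algorithm as robust as the reduction therefore gains nothing in the worst case from observing the contexts. For $n\ge\sqrt S$, both minimax rates are attained at once. The price of adaptivity is not monotone in the number of actions, and it peaks at $S^{1/8}$.

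## 1 Introduction

Extra observations speed up learning only when the learner can trust a model of them. In a causal bandit, the learner acts and then sees a post-action context along with the reward. The environment is *conditionally benign* if the law of the reward given the context is the same for every action. With $S$ contexts and known marginals, C-UCB then has regret $\tilde O(\sqrt{ST})$, however many actions there are (Lu et al., 2020).

Liu et al. (2024) found the cost of hedging against the complete failure of this model: the regret bounds for benign and for arbitrary environments must have product of order at least $|\mathcal A|T$. When an action sets $n$ binary variables, $|\mathcal A|=2^n$ and this cost is prohibitive. They close by suggesting the study of intermediate classes of environments.

Their own reduction to linear bandits singles out such a class. Their phased elimination algorithm (PE) discards the realized contexts and uses only that mean rewards are linear in the marginals. This holds if $Y=\theta(Z)+\xi$ and $\xi$ has mean zero under each action, even when $\xi$ is correlated with $Z$. The action is then an instrumental variable. PE has regret $\tilde O(\sqrt{nST})$ in all such *instrumental* environments, whereas C-UCB averages confounded observations. So C-UCB is faster by a factor $\sqrt n$, and PE is safer.

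> *How much of the speed of C-UCB can an algorithm gain while keeping the robustness of the linear reduction?*

Dynamic balancing of the two algorithms gives bounds with product $\tilde O(nST)$ (Cutkosky et al., 2021; Liu et al., 2024, Proposition A.1). We find the exact frontier, up to logarithms.

- In Section 3.2 we prove that the product is at least of order $\min\{n,S^{1/4}\}ST$. For $n\le S^{1/4}$, neither PE nor dynamic balancing can be improved. The proof builds a confounded environment that no adaptive learner can cheaply tell from a benign one.
- In Sections 3.1 and 4 we give a matching algorithm. For $n\gg S^{1/4}$ it beats the dynamic balancing guarantee by a polynomial factor. Its main component is an estimator that checks its own validity.

| Range of $n=\log_2\lvert\mathcal A\rvert$ | Best $R_1$ when $R_2$ is minimax | Best $R_2$ when $R_1$ is minimax | Price of adaptivity |
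|---|---|---|---|
| $n\le S^{1/4}$ | $\sqrt{nST}$ | $n\sqrt{ST}$ | $\sqrt n$ |
| $S^{1/4}\le n\le S^{1/2}$ | $S^{3/4}\sqrt{T/n}$ | $S^{3/4}\sqrt T$ | $S^{1/4}/\sqrt n$ |
| $S^{1/2}\le n\le S$ | $\sqrt{ST}$ | $\sqrt{nST}$ | $1$ |

*Table 1: The two ends of the frontier, up to logarithms. In the third column, dynamic balancing guarantees $n\sqrt{ST}$ throughout.*

### 1.1 Related Work

**Causal bandits.** Adaptation to $d$-separation was introduced by Bilodeau et al. (2022). Both they and Liu et al. (2024) hedge against arbitrary environments. Their hard instances alter a single action, which linearity does not generally permit. Eldowa et al. (2024) show that context feedback can be much stronger than linear bandit feedback. Drazkowski et al. (2027) adapt between stochastic and adversarial rewards. Both of these works assume the separating structure throughout.

**Instrumental variables.** Kallus (2018) studies bandits whose arms are instruments. Our regret is his intent-to-treat regret, and his homogeneity assumption implies our linearity. Zhao et al. (2024) use linear bandit designs for pure exploration in this model. Neither result adapts to the absence of confounding. Testing whether an efficient but fragile estimator may replace an instrumental one goes back to Hausman (1978).

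**Testing and learning.** Maiti et al. (2026) show that estimating the optimal value of a linear bandit can be cheaper than finding a good action. Our gain has a similar source, but our null hypothesis is the whole benign class.

**Techniques.** The estimator borrows from pinning (Montanari, 2008; Raghavendra and Tan, 2012), direct-product tests (Dinur and Reingold, 2006), and Levin's work investment strategy (see Goldreich, 2017). The lower bound uses the expansion of random codes and a variant of soft covering (Wyner, 1975).

## 2 Problem Setup

An environment gives each action $a\in\mathcal A$ a law for a context $Z\in\mathcal Z$ and a reward $Y\in[0,1]$. We write $\nu_a\in\mathbb R^{\mathcal Z}$ for the marginal of $Z$, and set
$$\mu(a)=\mathbb E_a[Y],\qquad m(a,z)=\mathbb E_a[Y\mid Z=z].$$
The learner knows $T$ and the marginals, and may randomize. In round $t$ it plays $A_t$ and sees a fresh draw $(Z_t,Y_t)$. Its regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\max_a\mu(a)-\mu(A_t))$.

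Let $S=|\mathcal Z|$ and $n=\log_2|\mathcal A|$. Throughout,
$$2\le S\le|\mathcal A|\le2^S,\qquad T\ge S^2 .$$
The letters $c,C$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log T$, **but never powers of $n$**.

**Definition 2.1.** An environment is *benign* if the law of $Y$ given $Z$ does not depend on the action. It is *instrumental* if some $\theta\in\mathbb R^{\mathcal Z}$ satisfies $\mu(a)=\langle\nu_a,\theta\rangle$ for all $a$.

Every benign environment is instrumental.

### 2.1 Adaptivity

**Definition 2.2.** A pair $(R_1,R_2)$ is *realizable* for $(\mathcal A,\mathcal Z,T)$ if a single algorithm has expected regret at most $R_1$ in every benign environment and at most $R_2$ in every instrumental environment.

As in Liu et al. (2024), both bounds are worst-case over the marginals.

## 3 The Pareto Regret Frontier

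**Theorem 3.1.** Let $\psi=\min\{n,S^{1/4}\}$.

1. *Upper bound.* If $R_1\ge\sqrt{ST}$, $R_2\ge\sqrt{nST}$ and $R_1R_2\ge\psi ST$, then $(\tilde O(R_1),\tilde O(R_2))$ is realizable.
2. *Lower bound.* Every realizable pair satisfies
$$R_1\ge c\sqrt{ST},\qquad R_2\ge c\sqrt{nST/\log T},\qquad R_1R_2\ge c\,\psi ST/\log T .$$

**Corollary 3.2.** Up to logarithms, the two minimax rates are $\sqrt{ST}$ and $\sqrt{nST}$. Attaining either one multiplies the best achievable value of the other by $\max\{1,\psi/\sqrt n\}$.

### 3.1 Upper Bounds

The algorithm uses two estimators. The first is standard and ignores the contexts.

**Lemma 3.3 (Linear estimator).** Let $\mathcal A'\subseteq\mathcal A$, let $\Delta,\delta\in(0,1)$, and let $\mathcal X$ be a finite subset of the convex hull of $\{\nu_a:a\in\mathcal A'\}$. In an instrumental environment, $O(S\Delta^{-2}\log(2|\mathcal X|/\delta))$ plays from $\mathcal A'$ suffice to estimate $\langle x,\theta\rangle$ within $\Delta$ for all $x\in\mathcal X$, with probability at least $1-\delta$.

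Estimating every action this way takes about $nS/\Delta^2$ plays. The second estimator can be cheaper, but it is allowed to reject.

**Theorem 3.4 (Certified estimator).** Let $D=S\min\{n,\,S^{1/4}+\sqrt n\}$. For all $\mathcal A'\subseteq\mathcal A$ and $\Delta,\delta\in(0,1)$, there is a procedure that makes at most $CD\Delta^{-2}\log^C(S/(\Delta\delta))$ plays from $\mathcal A'$ and has the following properties.

- In a benign environment, it rejects with probability at most $\delta$.
- In an instrumental environment, with probability at least $1-\delta$, it either rejects or estimates $\mu(a)$ within $\Delta$ for all $a\in\mathcal A'$.

**Algorithm 1 (Elimination with certificates).** The input is $R_2$. Set $\delta=T^{-2}$ and $\mathcal A_1=\mathcal A$. For $j=1,2,\dots$, let $\Delta_j=2^{-j}$ and repeat the following until the horizon is reached.

1. Suppose no call has yet rejected. If $\Delta_j<R_2/T$, run C-UCB on $\mathcal A_j$ for all remaining rounds. Otherwise, call the certified estimator on $\mathcal A_j$ with accuracy $\Delta_j$.
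2. If this call or an earlier one rejected, call the linear estimator on $\mathcal A_j$ with accuracy $\Delta_j$.
3. Given the estimates $\hat\mu$, let $\mathcal A_{j+1}=\{a\in\mathcal A_j:\hat\mu(a)\ge\max_{\mathcal A_j}\hat\mu-2\Delta_j\}$.

Appendix A shows that Algorithm 1 achieves part 1 of Theorem 3.1.

### 3.2 Lower Bounds

The two individual rates follow from a standard multi-task construction, as in Cohen et al. (2017). Appendix C.1 includes it for completeness.

**Proposition 3.5.** Every realizable pair satisfies $R_1\ge c\sqrt{ST}$ and $R_2\ge c\sqrt{nST/\log T}$.

The main lower bound concerns their product.

**Theorem 3.6.** Every realizable pair satisfies $R_1R_2\ge c\min\{n,S^{1/4}\}ST/\log T$.

The proof is in Appendix C.2. Its actions are the words of a random code, and each is spread over $q\approx\sqrt S$ contexts. The confounded environment raises the reward of one hidden action by about $\Delta$. To keep the means linear, it also shifts every other action by about $\Delta/q$.

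These small shifts would be easy to detect if the reward of each context were known. We mask them with random context rewards, so that the learner can see a shift only by comparing actions on shared contexts. Concentrating on a few actions then fails because codewords barely overlap. Spreading over $q$ actions gives a $\chi^2$ test that needs about $\sqrt q\,S/\Delta^2$ plays. This is the source of the exponent $1/4$.

## 4 Certified Estimation via Simulated Contexts

If $n\le S^{1/4}+\sqrt n$, the linear estimator already proves Theorem 3.4. Otherwise, set
$$k=\lceil\sqrt S\rceil,\qquad \tau=\lceil S^{1/4}+\sqrt n\rceil,\qquad \epsilon=\Delta/(18\sqrt S).$$

**Heavy and light contexts.** Mark a context $z$ observed under action $a$ as *heavy* if $\nu_a(z)>1/k$, and as *light* otherwise. Treat the mark as part of the context, and delete contexts that no action in $\mathcal A'$ produces. This preserves both classes of environments. There are now at most $S$ heavy contexts, forming $\mathcal Z_H$, and at most $S$ light ones, forming $\mathcal Z_L$. Moreover,
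$$\nu_a(z)\in\{0\}\cup(1/k,1]\ \text{ on }\mathcal Z_H,\qquad \nu_a(z)\le1/k\ \text{ on }\mathcal Z_L .$$
Matrices below act on the span of the marginals, which has dimension at most $2S$. We take $\theta$ in this span.

**The experiment.** Let $\gamma_s\propto(1+1/\tau)^s$ be a distribution on $\{\tau,\dots,s_1\}$, where $s_1=\tau+\lceil\tau\log_2(2/\epsilon^2)\rceil$. Given a design $\pi$ of full support on $\mathcal A'$:

- draw $A\sim\pi$ and $s\sim\gamma$ independently;
- *simulate* a tuple $P$ of $s$ independent contexts from $\nu_A$;
- play $A$, observe $(Z,Y)$, and let $P^+=(P,Z)$.

For a tuple $P$ of any length, let $\bar\nu(P)$ be the posterior mean of $\nu_A$ given $P$ under the prior $\pi$. Let $p$ be the law of $Z$. Define
$$U=\nu_A-\bar\nu(P),\qquad W=\mathbb E[UU^\top]+\epsilon^2\,\mathbb E[\nu_A\nu_A^\top],\qquad G=\begin{cases}\mathbb E[U\mid P,Z]&Z\in\mathcal Z_H,\\ \mathbb E[U\mid Z]&Z\in\mathcal Z_L.\end{cases}$$
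For an action $x$, let $\mathbb E_x$ denote expectation given $A=x$, and put $\rho_x=\nu_x-\mathbb E_x[\bar\nu(P)]$. Then
$$\mu(x)=\mathbb E_x\langle\bar\nu(P),\theta\rangle+\langle\rho_x,\theta\rangle. \tag{1}$$
The first term involves only $e^{\tilde O(\tau)}$ vectors $\bar\nu(P)$, so the linear estimator handles it cheaply. For the second term we use $GY$, which has small variance but can be biased by confounding.

**Two measures of confounding.** Let $\hat p$ be the empirical distribution of $P^+$. Let $A'$ be a second, independent draw from the posterior of $A$ given $P^+$. With $\bar m(z)=\mathbb E[Y\mid Z=z]$, define
$$\beta_H=\sum_{z\in\mathcal Z_H}\hat p(z)\big(m(A,z)-m(A',z)\big),\qquad \beta_L(A)=\sum_{z\in\mathcal Z_L}\nu_A(z)\big(m(A,z)-\bar m(z)\big).$$
Both lie in $[-1,1]$, and both vanish in benign environments.

**Algorithm 2 (Certified estimator).**

1. Choose $\pi$ as in Lemma B.1.
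2. Run the two tests of Lemma B.5, and reject if either rejects.
3. Estimate every $\langle\bar\nu(P),\theta\rangle$ within $\Delta/3$, using Lemma 3.3.
4. Repeat the experiment, and estimate $\mathbb E[\rho_x^\top W^{-1}GY]$ within $\Delta/3$ for every $x$ by median of means.
5. Substitute the results of steps 3 and 4 for the two terms of (1).

Appendix B contains the analysis.

## 5 Conclusions and Discussions

We have determined the regret frontier between benign environments and the class on which the linear reduction is valid. Ignoring the contexts is Pareto optimal when $n\le S^{1/4}$, while robustness to additive confounding is free when $n\ge\sqrt S$. The distinctions exceed logarithmic factors only when $|\mathcal A|$ is very large, as with joint interventions on many variables.

Two questions remain. Algorithm 2 enumerates actions and tuples, and we do not know whether the frontier can be reached efficiently. We also do not know the frontier in terms of the rank of the marginals when that rank is far below $S$.

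## References

- B. Bilodeau, L. Wang, D. M. Roy. Adaptively exploiting d-separators with causal bandits. NeurIPS, 2022.
- A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.
- A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit. Dynamic balancing for model selection in bandits and RL. ICML, 2021.
- I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. SIAM J. Comput., 2006.
- H. Drazkowski, W.-C. Lee, F. Orabona, Y. Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989, 2027.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- O. Goldreich. *Introduction to Property Testing*. Cambridge, 2017.
- P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
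- J. A. Hausman. Specification tests in econometrics. Econometrica, 1978.
- N. Kallus. Instrument-armed bandits. ALT, 2018.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
- Z. Liu, I. Attias, D. M. Roy. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. ICML, 2024.
- Y. Lu, A. Meisami, A. Tewari, Z. Yan. Regret analysis of bandit problems with causal background knowledge. UAI, 2020.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
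- A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
- Y. Zhao, K.-S. Jun, T. Fiez, L. Jain. Adaptive experimentation when you can't experiment. arXiv:2406.10738, 2024.

## Appendix A: Regret Analysis of Algorithm 1

### A.1 Preliminaries

We use four standard facts.

**(F1)** If $X_t\in[0,1]$ are adapted with conditional means $p_t$, then $\mathbb P(\sum X_t\ge2\sum p_t+\ell)\le e^{-\ell}$. This follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.

**(F2)** From $O((1+v/\eta^2)\log(2/\delta))$ independent samples of variance at most $v$, median of means estimates the mean within $\eta$ with probability at least $1-\delta$.

**(F3)** If $\mathbb E[UU^\top]\preceq W$ and $f$ is a scalar random variable, then $\|\mathbb E[Uf]\|_{W^{-1}}\le\|f\|_2$, where $\|f\|_2^2=\mathbb E f^2$. This is Cauchy–Schwarz.

**(F4)** In a benign environment, with probability $1-O(\delta)$, C-UCB has regret $O\big((\sqrt S+\sqrt{\log(T/\delta)})\sqrt{t\log(ST/\delta)}\big)$ at all times $t\le T$ (Liu et al., 2024, Proposition 3.4).

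*Proof of Lemma 3.3.* By the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1), some design has $V=\mathbb E[\nu_A\nu_A^\top]$ with $\|\nu_a\|^2_{V^{-1}}\le S$ for all $a\in\mathcal A'$. Here $V$ is inverted on the span of these marginals. By convexity the same bound holds on $\mathcal X$. Thus $x^\top V^{-1}\nu_AY$ has mean $\langle x,\theta\rangle$ and second moment at most $S$. Apply (F2) and a union bound. ∎

### A.2 Proof of Theorem 3.1, part 1

We may assume that phase $j$ lasts at least $\Delta_j^{-2}$ rounds. Then there are $O(\log T)$ phases, and $1/\Delta_j\le2\sqrt T$ in each. With probability $1-O(1/T)$, every call meets its guarantee. The complementary event contributes $O(1)$ to the expected regret.

On the good event, an optimal action is never eliminated, and every action in $\mathcal A_j$ has gap at most $8\Delta_j$. Certified calls occur only while $\Delta_j\ge R_2/T$, so together they cost
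$$\sum_j 8\Delta_j\cdot\tilde O(D/\Delta_j^2)=\tilde O(DT/R_2).$$
The hypotheses give $R_1R_2\ge\max\{\psi,\sqrt n\}ST\ge DT/2$ and $R_2^2\ge nST\ge DT$. This cost is therefore $\tilde O(\min\{R_1,R_2\})$.

In a benign environment no call rejects, and by (F4) the C-UCB stage costs $\tilde O(\sqrt{ST})$. The total is $\tilde O(R_1)$.

In an instrumental environment, the C-UCB stage costs at most $8\Delta_jT\le8R_2$ if it is reached. Each call in step 2 costs at most $\min\{8\Delta_jT,\tilde O(nS/\Delta_j)\}=\tilde O(\sqrt{nST})$. The total is $\tilde O(R_2)$. ∎

## Appendix B: Analysis of the Certified Estimator

In this appendix, $\tilde O$ hides powers of $\log(S/(\Delta\delta))$.

### B.1 Design, Variance and Bias

**Lemma B.1.** There is a design $\pi$ of full support such that, for every $x\in\mathcal A'$,
$$\|\rho_x\|_{W^{-1}}^2\le4S,\qquad \sum_{z\in\mathcal Z_L}\frac{\nu_x(z)}{p(z)}\le4S .$$

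*Proof.* Consider
$$F(\pi)=\log\det W+\sum_{z\in\mathcal Z_L}\log p(z)+\frac1{|\mathcal A'|}\sum_a\log\pi_a .$$
The first two terms are bounded above on the simplex, so $F$ has an interior maximizer.

Extend $F$ to the positive orthant, with $\bar\nu$ homogeneous of degree zero in $\pi$ and with $W$ and $p$ homogeneous of degree one. At the maximizer all partial derivatives are equal. By Euler's identity, their common value is the dimension of the span plus $|\mathcal Z_L|+1$, which is at most $4S$.

When we differentiate $W$, the terms involving the derivative of $\bar\nu(P)$ vanish, because $\mathbb E[U\mid P]=0$. Hence
$$\frac{\partial F}{\partial\pi_x}=\mathbb E_x\|\nu_x-\bar\nu(P)\|^2_{W^{-1}}+\epsilon^2\|\nu_x\|^2_{W^{-1}}+\sum_{z\in\mathcal Z_L}\frac{\nu_x(z)}{p(z)}+\frac1{|\mathcal A'|\pi_x}.$$
All four terms are nonnegative. Jensen's inequality applied to the first completes the proof. ∎

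Let $W_s$ be the second moment matrix of $\nu_A-\bar\nu(P)$ when $P$ has length $s$. Then $\mathbb E[UU^\top]=\sum_s\gamma_sW_s$ and $0\preceq W_{s+1}\preceq W_s\preceq\mathbb E[\nu_A\nu_A^\top]$.

**Lemma B.2.** $\mathbb E[GG^\top]\preceq W/\tau$.

*Proof.* We have $\mathbb E[U\mid P,Z]=\bar\nu(P^+)-\bar\nu(P)$. Given $s$, its second moment matrix is $W_s-W_{s+1}$, by orthogonality of martingale increments. On light contexts, conditioning on $Z$ alone can only decrease the second moment. Summing by parts,
$$\mathbb E[GG^\top]\preceq\sum_s\gamma_s(W_s-W_{s+1})\preceq\gamma_\tau W_\tau+\sum_{s>\tau}(\gamma_s-\gamma_{s-1})W_s .$$
Now $\gamma_s-\gamma_{s-1}\le\gamma_s/\tau$, and $\tau\gamma_\tau=\big((1+1/\tau)^{s_1-\tau+1}-1\big)^{-1}\le\epsilon^2$. The claim follows. ∎

**Lemma B.3.** In an instrumental environment,
$$\|W\theta-\mathbb E[GY]\|_{W^{-1}}\le\epsilon+\|\beta_H\|_2+\|\beta_L\|_2 .$$

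*Proof.* Given $A$, the pair $(Z,Y)$ is independent of $P$. Thus $\mathbb E[UY]=\mathbb E[U\nu_A^\top]\theta=\mathbb E[UU^\top]\theta$, and
$$W\theta-\mathbb E[GY]=\epsilon^2\mathbb E[\nu_A\mu(A)]+\mathbb E[(U-G)Y\mathbb 1_{Z\in\mathcal Z_H}]+\mathbb E[(U-G)Y\mathbb 1_{Z\in\mathcal Z_L}].$$
By (F3) applied to $\epsilon\nu_A$, the first term has norm at most $\epsilon$.

On heavy contexts, $U-G$ equals $U^+:=\nu_A-\bar\nu(P^+)$. Given $A$ and $s$, the entries of $P^+$ are exchangeable, and $\bar\nu$ is symmetric in them. The second term therefore equals
$$\mathbb E\Big[U^+\sum_{z\in\mathcal Z_H}\hat p(z)m(A,z)\Big].$$
Replacing $m(A,z)$ by $m(A',z)$ here gives zero, because $\mathbb E[U^+\mid P^+,A']=0$. So the second term is $\mathbb E[U^+\beta_H]$. Since $\mathbb E[U^+U^{+\top}]=\sum_s\gamma_sW_{s+1}\preceq W$, (F3) bounds its norm by $\|\beta_H\|_2$.

The third term equals $\mathbb E[U(m(A,Z)-\bar m(Z))\mathbb 1_{Z\in\mathcal Z_L}]=\mathbb E[U\beta_L(A)]$. Apply (F3) once more. ∎

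### B.2 Tests for Confounding

**Lemma B.4.** Suppose we can draw i.i.d. items at no cost, each carrying an unknown vector $\beta$ with $\|\beta\|\le1$. Suppose that an item is recognizably *usable* with probability at least $1-\epsilon^2/2$. For a usable item, suppose two plays give a fresh random vector with mean $\beta$ and covariance $\Sigma$, where $\|\Sigma\|_F\le v$ and $v\ge1$.

Then some test with $\tilde O(v/\epsilon^2)$ plays accepts if $\beta\equiv0$ and rejects if $\mathbb E\|\beta\|^2\ge\epsilon^2$, each with probability at least $1-\delta$.

*Proof.* Fix a usable item and a level $\eta\in(0,1]$. Take the inner product of two independent averages of $r=\lceil40v/\eta\rceil$ samples. Its mean is $\|\beta\|^2$, and its variance is at most $v^2/r^2+2v\|\beta\|^2/r$. By Chebyshev's inequality, comparing it with $\eta/2$ distinguishes $\beta=0$ from $\|\beta\|^2\ge\eta$ with probability at least $3/4$. Majority voting amplifies this at logarithmic cost.

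Let $X=\|\beta\|^2\mathbb 1\{\text{usable}\}$ and $I=\lceil\log_2(4/\epsilon^2)\rceil$. Pointwise,
$$X\le2^{-I}+\sum_{i=1}^I2^{-i}\mathbb 1\{X>2^{-i}\}.$$
If $\mathbb E\|\beta\|^2\ge\epsilon^2$, then $\mathbb EX\ge\epsilon^2/2$. Hence $\mathbb P(X>2^{-i})\ge2^i\epsilon^2/(4I)$ for some $i\le I$.

For each $i\le I$, draw $\lceil4I2^{-i}\epsilon^{-2}\log(2/\delta)\rceil$ items and test the usable ones at level $2^{-i}$. Amplify so that all these tests are correct with probability at least $1-\delta/2$, and reject if any of them rejects. Each level costs $\tilde O(v/\epsilon^2)$ plays. ∎

**Lemma B.5.** For each $\beta\in\{\beta_H,\beta_L\}$, some test with $\tilde O(S^{1/4}/\epsilon^2)$ plays accepts in benign environments and rejects if $\|\beta\|_2\ge\epsilon$, each with probability at least $1-\delta$.

*Proof.* Put $\ell=\log(4k/\epsilon^2)$. In both cases we apply Lemma B.4.

*Heavy test.* An item is a simulated triple $(A,P^+,A')$, carrying $\beta_H$. Call it usable if
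$$\hat p(z)\le(2+k\ell/\tau)\min\{\nu_A(z),\nu_{A'}(z)\}\quad\text{for all }z\in\mathcal Z_H .$$
An action has at most $k$ heavy contexts in its support, each of probability above $1/k$. The tuple has length at least $\tau$, and $(A',P^+)$ has the same law as $(A,P^+)$. By (F1), an item is unusable with probability at most $2ke^{-\ell}=\epsilon^2/2$.

Play $A$, observe a fresh pair $(Z,Y)$, and form $Y\mathbb 1_{Z\in\mathcal Z_H}\hat p(Z)/\nu_A(Z)$. Subtract the corresponding quantity for $A'$. The result has mean $\beta_H$ and variance at most $2(2+k\ell/\tau)=\tilde O(S^{1/4})$.

*Light test.* An item consists of independent actions $a_1,\dots,a_k\sim\pi$. It carries the vector $k^{-1/2}(\beta_L(a_i))_{i\le k}$, whose expected squared norm is $\|\beta_L\|_2^2$.

Play $a_I$ for a uniform index $I$, observing $(Z,Y)$. Then play a fresh action from $\pi$, observing $(Z',Y')$. With $\mathbf e_I$ the $I$-th basis vector,
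$$\sqrt k\,Y\mathbb 1_{Z\in\mathcal Z_L}\,\mathbf e_I-\frac{Y'\mathbb 1_{Z'\in\mathcal Z_L}}{\sqrt k\,p(Z')}\big(\nu_{a_i}(Z')\big)_{i\le k}$$
has the required mean. Its covariance is at most $\mathrm{Id}+M$, where
$$M_{ij}=\frac1k\sum_{z\in\mathcal Z_L}\frac{\nu_{a_i}(z)\nu_{a_j}(z)}{p(z)} .$$
By lightness and Lemma B.1, $0\le M_{ij}\le4S/k^2\le4$. Given $a_i$, the entries $M_{ij}$ with $j\ne i$ are independent and have mean at most $1/k$.

Call the item usable if all row sums of $M$ are at most $6+4\ell$. By (F1), this fails with probability at most $ke^{-\ell}$. For a usable item, the covariance has operator norm at most $7+4\ell$. Its Frobenius norm is then at most $\sqrt k(7+4\ell)=\tilde O(S^{1/4})$. ∎

### B.3 Proof of Theorem 3.4

Run each of the four statistical steps of Algorithm 2 with failure probability $\delta/4$. In a benign environment both tests accept.

Consider an instrumental environment. If $\|\beta_H\|_2\ge\epsilon$ or $\|\beta_L\|_2\ge\epsilon$, the procedure rejects. Otherwise, Lemmas B.1 and B.3 give, for every $x$,
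$$\big|\langle\rho_x,\theta\rangle-\mathbb E[\rho_x^\top W^{-1}GY]\big|\le2\sqrt S\cdot3\epsilon=\Delta/3 .$$
By (1), the total error is at most $\Delta$.

It remains to count plays.

- Step 2 uses $\tilde O(S^{5/4}/\Delta^2)$ plays.
- Step 3 concerns at most $(2S)^{s_1+1}$ vectors in the convex hull of the marginals, so it uses $\tilde O(S\tau/\Delta^2)$ plays.
- In step 4, each variable has second moment at most $4S/\tau$, by Lemmas B.1 and B.2. By (F2) and a union bound over $x$, this step uses $\tilde O(n+nS/(\tau\Delta^2))$ plays.

Since $n\le S$ and $n/\tau\le\sqrt n$, the sum is $\tilde O(S(S^{1/4}+\sqrt n)/\Delta^2)$. ∎

## Appendix C: Proofs of Lower Bounds

Notation introduced in this appendix is local to it. In each construction, surplus actions are copies of an existing action, and surplus contexts have probability zero.

### C.1 Proof of Proposition 3.5

Let $1\le j\le S/2$ and $b=\lfloor S/j\rfloor$, and suppose $b^j\le|\mathcal A|$. Actions are vectors $a\in[b]^j$, and $Z=(i,a_i)$ for a uniform $i\in[j]$. For a hidden $v\in[b]^j$, the reward is independent of $Z$ and is Bernoulli with mean
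$$\tfrac12+\kappa\,\#\{i:a_i=v_i\},\qquad \kappa=\tfrac1{20}\sqrt{b/T}.$$
Here $j\kappa\le1/20$, because $T\ge S^2$. The environment is instrumental with $\theta(i,s)=\frac12+j\kappa\mathbb 1\{s=v_i\}$. It is benign when $j=1$.

Fix $i$ and the other coordinates of $v$. Let $N_s$ count the rounds whose action has $i$-th coordinate $s$. Let $\mathbb P_0$ be the law of the interaction when the $i$-th term is removed from the mean. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le5\kappa^2\mathbb E_0N_{v_i}$. Averaging over $v_i$, the inequalities of Pinsker and Jensen give
$$\frac1b\sum_{v_i}\mathbb E_vN_{v_i}\le\frac Tb+T\sqrt{\frac{2.5\kappa^2T}{b}}\le0.6\,T .$$
Summing over $i$, the average regret is at least $0.4j\kappa T\ge c\sqrt{jST}$.

Take $j=1$ for the bound on $R_1$. Take $j=\min\{\lfloor n/\log_2S\rfloor,\lfloor S/2\rfloor\}$ for the bound on $R_2$. ∎

### C.2 Proof of Theorem 3.6

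**Parameters.** Fix an algorithm realizing $(R_1,R_2)$. We choose a small constant $c_0$, and then a large constant $C_0$. Set
$$q=\lfloor\sqrt{(S-1)/3}\rfloor,\quad d=q^2,\quad L=\min\{\lfloor n\rfloor-1,\lfloor\sqrt q\rfloor\},\quad K=2^L,$$
$$\sigma=\frac1{8\sqrt{\log T}},\quad \Delta=\frac{80R_2}{\sigma T},\quad \lambda=\Delta^{-2},\quad B=c_0L,\quad N=\lfloor B\lambda d\rfloor .$$

Two cases follow directly from Proposition 3.5.

- If $L\le C_0\log S$, then $\psi\le C\log S$, and the bound $R_1R_2\ge cST$ suffices.
- If $\lambda<4\log T$, then $R_2\ge cT/\log T$, and the bound $R_1\ge c\sqrt{ST}\ge cS^{3/2}$ suffices.

Assume that neither case holds. Then $L$ and $q$ exceed any prescribed constant, $B\ge1$, and $L^2\le q$. Proposition 3.5 also gives $\Delta^2\ge cnS/T$, so $N\le T/2$ when $c_0$ is small.

**The code.** For sets $\Gamma_a\subset[q]^2$ and $U,V\subseteq[K]$, write $\Gamma(U)=\bigcup_{a\in U}\Gamma_a$ and $\deg_V(z)=\#\{a\in V:z\in\Gamma_a\}$.

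**Lemma C.1.** There are $q$-element sets $\Gamma_a\subset[q]^2$ and vectors $\zeta_a\in\mathbb R^d$, for $a\in[K]$, with the following properties. Here $\phi_a=\mathrm{sign}(\zeta_a)/q$ is a unit vector.

(a) For all nonempty $U,V$, we have $\sum_{z\in\Gamma(U)}(\deg_V(z)-1)_+\le6|V|(|U|+L)$.

(b) We have $0.7d\le\|\zeta_a\|_1\le d$, and $|\langle\phi_a,\phi_b\rangle|\le3\sqrt L/q$ for $a\ne b$.

(c) For every polynomial $f$ of degree at most two, and $\zeta\sim\mathcal N(0,I_d)$,
$$\big|\tfrac1K\#\{b:f(\zeta_b)>0\}-\mathbb P(f(\zeta)>0)\big|\le Cd/\sqrt K .$$

*Proof.* Independently for each $a$, let $\Gamma_a$ be the graph of a uniform function $[q]\to[q]$, and let $\zeta_a$ be standard Gaussian. We show that each property holds with probability at least $0.9$.

For (a), we may assume $u=|U|\le|V|$, since otherwise we can replace $U$ by $V$. List the $r\le2|V|$ members of $U\cup V$ with $U$ first, and reveal their $rq$ symbols in order. Count the symbols that already occur in an earlier member of $U$. This count bounds the left side of (a). Each symbol is counted with conditional probability at most $u/q$.

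By (F1), the count exceeds $2ru+3rL$ with probability at most $e^{-3rL}$. There are at most $rK^r$ lists of length $r$ with a marked prefix, and $\sum_rr(Ke^{-3L})^r<0.1$. Finally, $2ru+3rL\le6|V|(|U|+L)$.

Property (b) follows from Gaussian concentration, Hoeffding's inequality and a union bound. Here we use $\mathbb E\|\zeta_a\|_1=\sqrt{2/\pi}\,d$ and $L\le\sqrt q$.

For (c), the sets $\{f>0\}$ have VC dimension $O(d^2)$. For a class of VC dimension $v$ and $K$ samples, the expected uniform deviation is $O(\sqrt{v/K})$ (Vershynin, 2018, Theorem 8.3.23). Apply Markov's inequality. ∎

**The environments.** There is one *safe* action, with its own context and deterministic reward $\frac12+\sigma\Delta/5$. There are also $K$ *code* actions. Code action $a$ behaves as follows.

- With probability $1/2$, it yields the *feature* context $(i,\mathrm{sign}\,\zeta_{a,i})$ for a uniform $i\in[d]$. The reward is $1/2$.
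- With probability $1/2$, it yields a uniform *code* context $z\in\Gamma_a$. The reward is
$$Y=\tfrac12+\sigma\big(w(z)+g(a)+\xi\big),\qquad g(a)=\frac\Delta q\langle\phi_a,\zeta\rangle .$$

Here $w\in\mathbb R^{[q]^2}$ and $\zeta\in\mathbb R^d$ are parameters, and $\xi$ is fresh symmetric noise. The construction uses $3d+1\le S$ contexts and $K+1\le|\mathcal A|$ actions.

If $\zeta=0$, the environment is benign. For every $\zeta$ it is instrumental. To see this, let $\theta$ equal the safe reward on the safe context, $\frac12+\sigma w(z)$ on code contexts, and $\frac12\pm\sigma\Delta\zeta^{(i)}$ on the feature context $(i,\pm)$, where $\zeta^{(i)}$ is the $i$-th coordinate of $\zeta$. With $\bar w(a)$ the average of $w$ on $\Gamma_a$,
$$\mu(a)=\tfrac12+\tfrac\sigma2\big(\bar w(a)+g(a)\big)=\langle\nu_a,\theta\rangle. \tag{2}$$

For now take $\xi\sim\mathcal N(0,1)$, and clip rewards before passing them to the algorithm. Draw the entries of $w$ independently from $\mathcal N(0,\Delta^2)$. Stop after the $N$-th play of a code action, or at time $T$ if that is earlier.

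Let $Q_\zeta$ be the law of the stopped transcript, including the algorithm's random seed, with $w$ integrated out. Define
$$\bar Q=\mathbb E_{\zeta\sim\mathcal N(0,I_d)}Q_\zeta,\qquad Q_*=\frac1K\sum_bQ_{\zeta_b}.$$
We show that $Q_0$ is close to $\bar Q$, and that $\bar Q$ is close to $Q_*$.

**The likelihood ratio.** Consider a round $t$ with code action $a$ and code context $z$. Let $\mathcal T$ be the set of earlier rounds with context $z$, let $h=\lambda+|\mathcal T|$, and write $y=(Y-\frac12)/\sigma$. With $\mathbf e_a$ the basis vectors of $\mathbb R^K$, define
$$\eta_t=\sqrt{\tfrac h{h+1}}\Big(y_t-\tfrac1h\sum_{s\in\mathcal T}y_s\Big),\qquad u_t=\frac\Delta q\sqrt{\tfrac h{h+1}}\Big(\mathbf e_a-\tfrac1h\sum_{s\in\mathcal T}\mathbf e_{A_s}\Big).$$
Let $\Phi$ be the matrix with rows $\phi_a$. By Gaussian conjugacy, under $Q_\zeta$ the variable $\eta_t$ is $\mathcal N(\langle u_t,\Phi\zeta\rangle,1)$ given the past and $(A_t,Z_t)$. All other rounds have the same conditional law for every $\zeta$. Put
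$$x=\sum_t\eta_tu_t,\qquad J=\sum_tu_tu_t^\top,\qquad X=\Phi^\top x,\qquad M=\Phi^\top J\Phi .$$
Then
$$\Lambda_\zeta:=\frac{dQ_\zeta}{dQ_0}=\exp\big(\langle X,\zeta\rangle-\tfrac12\zeta^\top M\zeta\big).$$

Let $N_{az}$ count the rounds with action $a$ and code context $z$. Let $\mathbf N_z=(N_{az})_a$ and $N_z=\sum_aN_{az}$. Induction on the visits to each context gives
$$J=\frac1{\lambda d}\sum_z\Big(\mathrm{diag}(\mathbf N_z)-\frac{\mathbf N_z\mathbf N_z^\top}{\lambda+N_z}\Big). \tag{3}$$
This matrix is diagonally dominant. Consequently,
$$J\preceq2\,\mathrm{diag}(J),\qquad \mathrm{tr}\,J\le B,\qquad \mathrm{tr}\,M\le2B. \tag{4}$$

The next lemma shows that no strategy collects much information about any one action.

**Lemma C.2.** Under $Q_0$, we have $\mathbb E\sum_aJ_{aa}^2\le CB^2/q$.

*Proof.* Let $N_a$ be the number of plays of $a$. Fix a code context $z$ and an index $j\le T$. Apply (F1), with $\ell=\lambda$, to the visits to $z$ made by the $j$-th distinct code action played. Apply it also to the visits made by all other actions. Whether $A_t$ is the $j$-th distinct action is known before $Z_t$ is drawn, so (F1) is applicable.

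With probability at least $1-2Tde^{-\lambda}\ge1-1/q$, every played $a$ and every $z\in\Gamma_a$ satisfy
$$N_{az}\le\frac{N_a}q+\lambda,\qquad N_z-N_{az}\le\frac1q\sum_{b\ne a:\,z\in\Gamma_b}N_b+\lambda .$$
The complementary event contributes at most $B^2/q$, by (4).

Put $s_a=N_a/(\lambda d)$, so that $\sum_as_a\le B$. Put $s_{-a,z}=\sum_{b\ne a:\,z\in\Gamma_b}s_b$. On the good event, (3) gives
$$J_{aa}\le\frac1{\lambda d}\sum_{z\in\Gamma_a}\min\{N_{az},\lambda+N_z-N_{az}\}\le\frac1q\Big(2+\sum_{z\in\Gamma_a}\min\{s_a,s_{-a,z}\}\Big).$$

Fix $z$, and let $V_r=\{a:s_a>r\}$. Treating the largest weight separately,
$$\sum_{a:\,z\in\Gamma_a}\min\{s_a,s_{-a,z}\}\le2\Big(\sum_{a:\,z\in\Gamma_a}s_a-\max_{a:\,z\in\Gamma_a}s_a\Big)=2\int_0^\infty(\deg_{V_r}(z)-1)_+\,dr .$$
Sum this over $z\in\Gamma(U)$, for a set $U$ of $u$ actions. Lemma C.1(a) and $\int|V_r|\,dr\le B$ yield
$$\sum_{a\in U}J_{aa}\le\frac{2u+12B(u+L)}q\le\frac{14B(u+L)}q .$$
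The $u$-th largest diagonal entry of $J$ is therefore at most $\min\{14B(1+L/u)/q,\ B/u\}$. Use the first bound for $u\le q$ and the second for $u>q$. The sum of squares is at most $CB^2(1/q+L^2/q^2)\le CB^2/q$. ∎

**Lemma C.3.** $\mathrm{TV}(Q_0,\bar Q)\le Cc_0$.

*Proof.* Integrating over $\zeta$ gives $\bar\Lambda=d\bar Q/dQ_0$, with
$$\log\bar\Lambda=\tfrac12X^\top(I+M)^{-1}X-\tfrac12\log\det(I+M)\ge\tfrac12\big(\|X\|^2-X^\top MX-\mathrm{tr}\,M\big).$$
All expectations in this proof are under $Q_0$, where $X$ is a martingale and $\mathbb E\|X\|^2=\mathbb E\,\mathrm{tr}\,M$. Hence $\mathrm{KL}(Q_0\|\bar Q)\le\frac12\mathbb E[X^\top MX]$.

Write $\Phi\Phi^\top=I+H$, where $|H_{ab}|\le3\sqrt L/q$ by Lemma C.1(b). By (4),
$$X^\top MX=(x+Hx)^\top J(x+Hx)\le4\sum_aJ_{aa}x_a^2+4B\max_a(Hx)_a^2 .$$

For the first term, $x_a$ is a martingale with conditionally Gaussian increments and predictable variation $J_{aa}$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) gives
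$$\mathbb Ex_a^4\le C\Big(\mathbb EJ_{aa}^2+\mathbb E\sum_t\eta_t^4u_{t,a}^4\Big)\le C\,\mathbb EJ_{aa}^2 .$$
By Cauchy–Schwarz and Lemma C.2, $\mathbb E\sum_aJ_{aa}x_a^2\le CB^2/q$.

For the second term, $(Hx)_a$ is also a martingale with conditionally Gaussian increments. By (4), its predictable variation $(HJH)_{aa}$ is always at most $18BL/d$. It is therefore sub-Gaussian with this variance proxy. Taking the maximum over $2^L$ actions gives $\mathbb E\max_a(Hx)_a^2\le CBL^2/d\le CB/q$.

Altogether, $\mathrm{KL}(Q_0\|\bar Q)\le CB^2/q\le Cc_0^2$. Apply Pinsker's inequality. ∎

**Lemma C.4.** If $c_0$ is small enough and $C_0$ is large enough, then $\mathrm{TV}(Q_0,Q_*)\le1/4$.

*Proof.* Let $\Lambda_*=\frac1K\sum_b\Lambda_{\zeta_b}$ and $\omega=K^{1/4}$. For every transcript, $\log\Lambda_\zeta$ is a quadratic polynomial in $\zeta$. Also $\min\{\Lambda_\zeta,\omega\}=\int_0^\omega\mathbb 1\{\Lambda_\zeta>r\}\,dr$. Lemma C.1(c) therefore gives, simultaneously for all transcripts,
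$$\Lambda_*\ge\mathbb E_\zeta\min\{\Lambda_\zeta,\omega\}-CdK^{-1/4}.$$
It follows that
$$\mathrm{TV}(\bar Q,Q_*)=\mathbb E_{Q_0}(\bar\Lambda-\Lambda_*)_+\le\mathbb P(\Lambda_\zeta>\omega)+CdK^{-1/4},$$
where under $\mathbb P$ we draw $\zeta\sim\mathcal N(0,I_d)$ and then a transcript from $Q_\zeta$.

By Markov's inequality and (4),
$$\bar Q(\|X\|^2>L/10)\le\mathrm{TV}(Q_0,\bar Q)+20c_0 .$$
Given the transcript, $\zeta$ has law $\mathcal N((I+M)^{-1}X,(I+M)^{-1})$. So $\langle X,\zeta\rangle$ has conditional mean and variance at most $\|X\|^2$. Moreover, $\log\Lambda_\zeta\le\langle X,\zeta\rangle$ and $\log\omega>0.17L$. When $\|X\|^2\le L/10$, Chebyshev's inequality bounds the conditional probability of $\Lambda_\zeta>\omega$ by $21/L$.

Combining these bounds with Lemma C.3,
$$\mathrm{TV}(Q_0,Q_*)\le Cc_0+21/L+CS\,2^{-L/4}.$$
Since $L>C_0\log S$, the right side is at most $1/4$ for suitable constants. ∎

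**Conclusion.** We now pass to bounded rewards. Condition each noise variable on $|\xi|\le2\sqrt{\log T}$, which keeps it symmetric. Condition $w$ on $\|w\|_\infty\le1$ and $\max_a|\bar w(a)|\le\Delta/10$. Let $P_0$ and $P_*$ be the resulting versions of $Q_0$ and $Q_*$. Each law changes in total variation by at most
$$2/T+2de^{-\lambda/2}+2Ke^{-q/200}\le1/8 .$$
For $\zeta\in\{0,\zeta_1,\dots,\zeta_K\}$, Lemma C.1(b) gives $|g(a)|\le\Delta\le1$, so all rewards now lie in $[0,1]$. Thus $P_0$ is a mixture over benign environments, $P_*$ is a mixture over instrumental environments, and $\mathrm{TV}(P_0,P_*)\le1/2$.

When $\zeta=0$, (2) shows that every code action has gap at least $\sigma\Delta/10$. When $\zeta=\zeta_b$, we have $g(b)=\Delta\|\zeta_b\|_1/d\ge0.7\Delta$, so the safe action has gap at least $\sigma\Delta/10$.

Let $E$ be the event that code actions are played at least $N$ times. It is determined by the stopped transcript. Since $N\le T/2$,
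$$R_2\ge\frac{\sigma\Delta}{10}\cdot\frac T2\,P_*(E^c)=4R_2\,P_*(E^c).$$
Hence $P_*(E)\ge3/4$, and so $P_0(E)\ge1/4$. Finally,
$$R_1\ge\frac{\sigma\Delta N}{40}\ge c\,\frac{\sigma Ld}{\Delta}\ge c\,\frac{\min\{n,S^{1/4}\}\,ST}{R_2\log T}.$$
This proves Theorem 3.6. Together with Proposition 3.5, it gives part 2 of Theorem 3.1. ∎
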